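# Optimal Regression with Mixed Norms in Different Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed norm depends on a basis and on a grouping of the coefficients. We determine how well a signal of bounded mixed norm can be recovered from linear measurements when the error is measured by a second mixed norm, with other groups and in another basis. For signals of length $N=2^m$ and $N^{1-o(1)}\le n\le N/2$ measurements, the minimax error is $N^{\Theta+o(1)}$. The value of $\Theta$ is explicit, for all exponents and any fixed number of levels. It depends on the sizes of the groups but not on their composition, and it is the same for all pairs of bases related by an FFT-type transform, such as two MDCT bases. Mixed norm minimization attains this rate with a single design, while Gaussian designs can miss it by a factor $N^{1/2-o(1)}$. The main tool is that every such transform nearly preserves all mixed norms on a subspace of codimension $o(N)$.

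*Key words:* Mixed norms, Structured regression, Optimal recovery, Widths, Fast transforms, Matrix rigidity

## 1. Introduction

The significant coefficients of a signal usually form patterns. In the time-frequency expansion of a sound, they gather along partials and attacks. Kowalski [14] proposed to encode such patterns by the mixed norms

$$\|x\|_{p,q}=\Big(\sum_k\Big(\sum_\ell|x_{k,\ell}|^p\Big)^{q/p}\Big)^{1/q},$$

and to estimate $x$ from $y=Ax$ by

$$\hat x\in\operatorname{argmin}\{\|x'\|_{p,q}\ :\ Ax'=y\}. \tag{1}$$

Besides the exponents, one has to choose a basis and a grouping. In [14], the tonal layer is expanded in a long-window MDCT basis and grouped along one axis. The transient layer is expanded in a short-window basis and grouped along the other. This raises the question of what a model of one kind can tell about features of the other kind.

Let $U$ be the unitary matrix which maps the first family of $N$ coefficients to the second. It may be a change of basis, a relabeling, or both. We study the minimax error

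$$E_n=\inf_{A,\Delta}\ \sup_{\|x\|_{p,q}\le1}\big\|U\big(x-\Delta(Ax)\big)\big\|_{u,v}, \tag{2}$$

where the design $A$ has at most $n$ rows and $\Delta$ is an arbitrary estimator.

One expects $E_n$ to grow as the two families become more incoherent, and this does happen with Gaussian designs. We prove that it does not happen with optimal designs. Suppose that $U$ is an FFT-type transform and that $N^{1-o(1)}\le n\le N/2$. For square arrays, we obtain $E_n=N^{\Theta+o(1)}$ with

$$\Theta=\frac12\max_{0\le\nu_1\le\nu_2\le\frac12}\Big[\big(\tfrac1v-\nu_1\big)^+-\big(\tfrac1q-\nu_1\big)^++\big(\tfrac1u-\nu_2\big)^+-\big(\tfrac1p-\nu_2\big)^+\Big],$$

where $a^+=\max(a,0)$. The matrix $U$ does not appear in this formula. The general statement is Theorem 2. It allows all dyadic group sizes and more than two levels, an extension suggested in [14], and it shows that (1) is an optimal estimator.

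The reason is a structural property of fast transforms, given in Theorem 1. After a perturbation of rank $o(N)$, such a transform has operator norm $N^{o(1)}$ on all mixed norm spaces at once. This applies to every permutation of the coefficients, to the Fourier transform and to the MDCT.

Section 2 fixes the notation and reviews earlier work. Section 3 proves the structural property, and Section 4 solves the estimation problem. Section 5 works out two examples. Technical proofs are collected in the Appendix.

## 2. Mixed norms and fast transforms

Throughout, $N=2^m$ with $m\ge2$. The coordinates of $\mathbb C^N$ are labeled by the words $i\in\{0,1\}^m$, whose $m$ positions are called *digits*.

**Definition 1** *A profile is a vector $\alpha\in[0,1]^m$. The mixed norm $\|x\|_{[\alpha]}$ is obtained by taking the $\ell_{1/\alpha_m}$ norm of $x$ with respect to the last digit, then the $\ell_{1/\alpha_{m-1}}$ norm with respect to the preceding digit, and so on. The levels of $\alpha$ are the maximal intervals of digits on which it is constant.*

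**Example 1** *With $2^a$ groups, $\|\cdot\|_{p,q}$ has the profile equal to $1/q$ on the first $a$ digits and to $1/p$ on the others. Any other grouping with the same sizes gives $\|\pi x\|_{[\alpha]}$ for a permutation matrix $\pi$.*

We write $\alpha\cdot\beta=\sum_t\alpha_t\beta_t$, and identify a number with a constant profile. Three facts follow from Hölder's inequality, applied one digit at a time (see [3]). The dual of $\|\cdot\|_{[\alpha]}$ is $\|\cdot\|_{[1-\alpha]}$. The function $\alpha\mapsto\log\|x\|_{[\alpha]}$ is convex. Finally,

$$\|x\|_{[\alpha]}\le 2^{\sum_t(\alpha_t-\beta_t)^+}\|x\|_{[\beta]}. \tag{3}$$

Mixed norms are also monotone in the moduli of the coordinates. They are invariant under the translations $(\tau_zx)_i=x_{i\oplus z}$, where $\oplus$ is digitwise addition modulo 2.

**Definition 2** *A matrix $V$ acts on a set $J$ of digits if $V_{ij}=0$ whenever $i$ and $j$ differ outside $J$. A stage is a unitary matrix acting on at most two digits. A unitary matrix has depth at most $L$ if it is a product of at most $L$ stages.*

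The entries of a stage may depend on all the digits. By a *fast transform* we mean a unitary matrix of depth at most $cm$, for a fixed $c\ge1$. Depth is subadditive under products, and $U^*$ has the same depth as $U$.

**Proposition 1** *Every permutation matrix has depth at most $2m$. The unitary discrete Fourier transform (DFT) has depth at most $3m$. The periodic orthonormal MDCT, with any dyadic window length, has depth at most $11m$.*

PROOF. See Appendix A.1. ∎

### 2.1. *Related results in the literature*

#### 2.1.1. *Widths of mixed norm balls*

Up to a factor 2, $E_n$ is a Gelfand width, and by duality a Kolmogorov width. For $\ell_p$ balls, the basic estimates are due to Kashin [12] and Gluskin [11]. Galeev [10] began the study of mixed norms. Vasil'eva [22,23] treated the range which corresponds here to model exponents in $(1,2]$. Dirksen and Ullrich [7] obtained sharp orders in several cases related to structured sparsity.

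The closest work is that of Malykhin and Ryutin [18]. For two levels, they characterize the exponents for which dimension $N/2$ brings no gain in order. Their exceptional case starts from the fact that $x-x^T$ lies in a subspace of about half the dimension.

Most of these results are sharp up to constants, which ours is not. All of them concern the case $U=Id$.

#### 2.1.2. *Matrix rigidity*

A matrix is rigid, in the sense of Valiant [21], if it is not the sum of a low rank matrix and a sparse matrix. A block version is studied in [19]. Alman and Williams [2] showed that the Walsh–Hadamard matrix is not rigid, by interpolating the parity function on a short range of typical values. Non-rigidity was then proved for Kronecker products [1,13], and by Dvir and Liu [9] for the DFT, with a subpolynomial saving in the rank. Malykhin [16,17] brought these ideas to widths. He showed that the Walsh system admits good low dimensional approximation in $L_p$ for $p<2$, and the trigonometric system for $p<1$.

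Lemma 1 below uses the interpolation device of [2]. We apply it to a permutation matrix, which is already sparse, in order to *move* its nonzero entries. To our knowledge this use is new, and it is what gives access to all fast transforms.

## 3. Fast transforms up to a low rank perturbation

### 3.1. *Interchange of two indices*

Fix a set $J$ of $b\ge1$ digits. Every matrix has a unique expansion $T=\sum_zM_z\tau_z$, where $z$ runs over the words vanishing on $J$ and each $M_z$ acts on $J$. Set

$$|T|_J=\sum_z\|M_z\|_{\ell_2\to\ell_2}.$$

Then, for every profile $\alpha$,

$$|TT'|_J\le|T|_J\,|T'|_J,\qquad \|Tx\|_{[\alpha]}\le2^b\,|T|_J\,\|x\|_{[\alpha]}. \tag{4}$$

The first inequality holds because $\tau_zM\tau_z$ acts on $J$ whenever $M$ does. For the second, write $M_z$ as a sum of $2^b$ products of a diagonal matrix and a translation. The diagonal entries are bounded by $\|M_z\|_{\ell_2\to\ell_2}$.

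**Lemma 1** *Let $\sigma_1,\dots,\sigma_k$ be the permutation matrices which exchange $k$ disjoint pairs of digits, each pair having exactly one digit in $J$. Let $S=\sigma_1\cdots\sigma_k$. For every integer $D\ge1$, there is a polynomial $\tilde S$ of degree at most $D$ in the $\sigma_t$ such that*

$$\operatorname{rank}(S-\tilde S)\le2Ne^{-D^2/(2b)},\qquad|\tilde S|_J\le\exp\big(3b^{1/3}D^{2/3}\big).$$

PROOF. Note that $k\le b$. Each $\sigma_t$ changes only one digit outside $J$, so $|\sigma_t|_J\le2$. If $D\ge k$, we take $\tilde S=S$, for which $|S|_J\le2^k$. Assume now that $D<k$.

The matrices $(Id-\sigma_t)/2$ are orthogonal projections of rank one on distinct tensor factors $\mathbb C^2\otimes\mathbb C^2$ of $\mathbb C^N$. Let $W$ be their sum. The eigenvalues of $W$, counted with multiplicity, follow the binomial law of parameters $k$ and $1/4$. Moreover $S=(-1)^W$.

Let $w_0=\lceil k/4-D/2\rceil$, and set $\tilde S=Q(W)$ with

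$$Q(w)=(-1)^{w_0}\sum_{j=0}^D(-2)^j\binom{w-w_0}{j}.$$

By the binomial formula, $Q(w)=(-1)^w$ for the integers $w_0\le w\le w_0+D$. Hence $S$ and $\tilde S$ agree on the eigenspaces with $|w-k/4|\le D/2$. By Hoeffding's inequality, the other eigenspaces have total dimension at most $2Ne^{-D^2/(2k)}$.

For $0\le i<D$, we have $|k/2-w_0-i|\le k/4+D/2\le k$. Therefore the matrix

$$W-(w_0+i)Id=\big(\tfrac k2-w_0-i\big)Id-\tfrac12\sum_t\sigma_t$$

has $|\cdot|_J$ norm at most $2k$. By (4),

$$|\tilde S|_J\le\sum_{j=0}^D\frac{(4k)^j}{j!}\le\Big(\frac{4k}D\Big)^D\sum_{j=0}^D\frac{D^j}{j!}\le\Big(\frac{4ek}D\Big)^D.$$

We conclude with the inequality $\ln(4e\xi)\le3\xi^{1/3}$, valid for $\xi\ge1$. ∎

### 3.2. *Extension to all fast transforms*

The idea is to carry out the whole transform on one small set $J$ of digits, exchanging the other digits in and out as they are needed. The factor $2^b$ in (4) is then paid only once.

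**Theorem 1** *Let $U$ have depth at most $cm$, and let $\delta\ge(\log_2m)/m$. Then $U=T+R$, where $\operatorname{rank}R\le N^{1-\delta}$ and*

$$\|Tx\|_{[\alpha]}\le N^{C\delta^{1/4}}\|x\|_{[\alpha]}\quad\text{for all }x\text{ and all profiles }\alpha.$$

*Moreover, $T_{ij}=0$ whenever $i$ and $j$ differ in more than $C\delta^{1/4}m$ digits. The constant $C$ depends only on $c$.*

PROOF. Let $b=2\lceil\delta^{1/4}m\rceil$, so that $b\le4\delta^{1/4}m$. If $b\ge m$, we take $T=U$ and apply (4) with the set of all digits. Otherwise $\delta<1$, and we fix a set $J$ of $b$ digits.

Collect the stages of $U$ in consecutive batches of at most $b/2$. This gives $U=V_1\cdots V_g$ with $g\le2c\delta^{-1/4}$, where $V_a$ is unitary and acts on a set $J_a$ of $b$ digits. Let $S_a$ exchange the digits of $J_a\setminus J$ with those of $J\setminus J_a$, in pairs. The unitary matrix $V_a'=S_aV_aS_a$ acts on $J$, so $|V'_a|_J=1$. Since $S_a^2=Id$,

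$$U=\prod_{a=1}^gS_aV_a'S_a.$$

Apply Lemma 1 to each $S_a$, with $D=\big\lceil(2b\ln(4gN^\delta))^{1/2}\big\rceil$, and set

$$T=\prod_{a=1}^g\tilde S_aV_a'\tilde S_a.$$

Replacing the $2g$ factors one at a time, we obtain

$$\operatorname{rank}(U-T)\le4gNe^{-D^2/(2b)}\le N^{1-\delta}.$$

We have $g\le2cm$ and $\delta m\ge\log_2m\ge1$. Thus $\ln(4gN^\delta)=O(\delta m)$, with constants depending only on $c$. It follows that $D=O(\delta^{5/8}m)$ and $b^{1/3}D^{2/3}=O(\delta^{1/2}m)$. Hence

$$2^b|T|_J\le2^b\exp\big(6g\,b^{1/3}D^{2/3}\big)=\exp O(\delta^{1/4}m),$$

and (4) gives the norm estimate.

Finally, every monomial of $\tilde S_a$ changes at most $D$ digits outside $J$. So $T_{ij}\ne0$ implies that $i$ and $j$ differ in at most $b+2gD=O(\delta^{1/4}m)$ digits. ∎

**Corollary 1** *Under the same assumptions, there is a subspace of codimension at most $2N^{1-\delta}$ on which, for all profiles,*

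$$N^{-C\delta^{1/4}}\|x\|_{[\alpha]}\le\|Ux\|_{[\alpha]}\le N^{C\delta^{1/4}}\|x\|_{[\alpha]}.$$

PROOF. Write $U=T+R$ and $U^*=T'+R'$, and take $\ker R\cap\ker(R'U)$. ∎

**Remark 1** *Given $\eta>0$, choose a small enough constant $\delta>0$. For large $N$, the matrix $T$ then has at most $N^\eta$ nonzero entries in each row and column. So no fast transform is rigid, and the saving in the rank is a power of $N$.*

**Remark 2** *Let $\Phi_1,\Phi_2$ be the synthesis matrices of two MDCT bases, and let $U=\Phi_2^*\Phi_1$. If $P$ is the orthogonal projection whose kernel is the range of $\Phi_2R$, then $P\Phi_1x=P\Phi_2Tx$ for all $x$. Once these $N^{1-\delta}$ directions are lost, every tonal layer can be explained by a transient layer of comparable mixed norm.*

## 4. Optimal estimation under equality constraint

From now on, the model norm in (2) is $\|\cdot\|_{[\alpha]}$ and the error norm is $\|\cdot\|_{[\beta]}$. For a design $A$, let

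$$\rho(A)=\sup\big\{\|Uh\|_{[\beta]}\ :\ Ah=0,\ \|h\|_{[\alpha]}\le1\big\}.$$

No estimator can distinguish $h$ from $-h$, so each has worst-case error at least $\rho(A)$. The estimator (1), written with $\|\cdot\|_{[\alpha]}$, satisfies $x-\hat x\in\ker A$ and $\|x-\hat x\|_{[\alpha]}\le2\|x\|_{[\alpha]}$. Its worst-case error is therefore at most $2\rho(A)$. It remains to minimize $\rho(A)$.

Define

$$\Theta(\alpha,\beta)=\frac1m\ \max_{0\le\nu_1\le\dots\le\nu_m\le\frac12}\ \sum_{t=1}^m\big[(\beta_t-\nu_t)^+-(\alpha_t-\nu_t)^+\big]. \tag{5}$$

One may take $\nu$ constant on every interval where both $\alpha$ and $\beta$ are constant. This gives the formula of the Introduction.

**Theorem 2** *Let $U$ be a unitary matrix.*

*(i) For all profiles $\alpha,\beta$ and every design $A$ with at most $N/2$ rows,*

$$\rho(A)\ge\frac{N^{\Theta(\alpha,\beta)}}{4(m+1)^{3/2}}.$$

*(ii) Suppose that $U$ has depth at most $cm$. Let $d\ge1$ and $(\log_2m)/m\le\delta\le1$. There is a design $A$ with at most $N^{1-\delta}$ rows such that*

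$$\rho(A)\le N^{\Theta(\alpha,\beta)+C\delta^{1/4}}$$

*simultaneously for all profiles $\alpha,\beta$ with at most $d$ levels. The constant $C$ depends only on $c$ and $d$.*

*In particular, for fixed $c$ and $d$, we have $E_n=N^{\Theta(\alpha,\beta)+o(1)}$ whenever $N^{1-o(1)}\le n\le N/2$.*

Both proofs use profiles $\kappa\in\{0,1\}^m$, which we call *patterns*. The norm $\|\cdot\|_{[\kappa]}$ sums over the digits with $\kappa_t=1$ and takes a maximum over the others. We write $|\kappa|=\sum_t\kappa_t$.

### 4.1. *The lower bound*

View $\{0,1\}^m$ as the leaves of a binary tree. A pattern $\kappa$ defines a random set $\mathcal S$ of $2^{|\kappa|}$ leaves as follows. The root is kept. A kept node at depth $t-1$ keeps both of its children if $\kappa_t=1$. Otherwise it keeps one child, chosen uniformly and independently of the other choices. Set $w_j=2^{\kappa_{j+1}+\dots+\kappa_m}$ for $0\le j\le m$.

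**Lemma 2** *Let $\omega_i\in[0,1]$ satisfy $\sum_i\omega_i\le2^{m-j}$. Then, for every integer $k\ge1$,*

$$\mathbb E\Big(\sum_{i\in\mathcal S}\omega_i\Big)^k\le\big(k(m+1)w_j\big)^k.$$

PROOF. See Appendix A.2. ∎

PROOF OF THEOREM 2 (i). Let $\nu$ attain the maximum in (5), and let $\kappa_t=1$ exactly when $\beta_t>\nu_t$. Put $f=\sum_{i\in\mathcal S}\epsilon_ie_i$, where the $\epsilon_i$ are independent random signs and $(e_i)$ is the canonical basis. Let $P$ be the orthogonal projection onto $\ker A$, and set $h=PU^*f$.

We first bound the error norm from below. Since $\mathbb E\,ff^*=2^{|\kappa|}N^{-1}Id$ and $\operatorname{tr}P\ge N/2$, we have $\mathbb E\langle Uh,f\rangle\ge2^{|\kappa|-1}$. Also $\|f\|_{[1-\beta]}=2^{\kappa\cdot(1-\beta)}$. By duality,

$$\mathbb E\|Uh\|_{[\beta]}\ge\tfrac12\,2^{\kappa\cdot\beta}. \tag{6}$$

We now bound the model norm from above. Let $B$ be the set of words with a given prefix of length $j=j(B)$, and let $P_B$ be the coordinate projection onto $B$. The numbers $\omega_i=\|P_BPU^*e_i\|_2^2$ lie in $[0,1]$. Their sum is the squared Hilbert–Schmidt norm of $P_BPU^*$, which is at most $2^{m-j}$. Khintchine's inequality in Hilbert space and Lemma 2 give

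$$\mathbb E\|P_Bh\|_2^{2k}\le(2k)^k\,\mathbb E\Big(\sum_{i\in\mathcal S}\omega_i\Big)^k\le\big(2k^2(m+1)w_j\big)^k.$$

There are fewer than $2^{m+1}$ such sets $B$. Taking $k=m+1$ and summing over $B$, we find that

$$M=\max_B\ w_{j(B)}^{-1/2}\|P_Bh\|_2\quad\text{satisfies}\quad\mathbb EM\le2(m+1)^{3/2}.$$

Let $\nu^j$ be the profile equal to $0$ on the first $j$ digits and to $1/2$ on the others. The definition of $M$ says that $\|h\|_{[\nu^j]}\le M2^{\kappa\cdot\nu^j}$ for $0\le j\le m$. The profile $\nu$ is a convex combination of the $\nu^j$, so log-convexity gives $\|h\|_{[\nu]}\le M2^{\kappa\cdot\nu}$. By (3),

$$\mathbb E\|h\|_{[\alpha]}\le2(m+1)^{3/2}\,2^{\kappa\cdot\nu+\sum_t(\alpha_t-\nu_t)^+}. \tag{7}$$

Finally, $\|Uh\|_{[\beta]}\le\rho(A)\|h\|_{[\alpha]}$ and $\kappa\cdot(\beta-\nu)=\sum_t(\beta_t-\nu_t)^+$. The result follows from (6) and (7). ∎

### 4.2. *An optimal design*

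We reduce the error norm to patterns, pass from one pattern to another, and return to the model norm. The first two steps relabel the coefficients, and Theorem 1 absorbs these relabelings together with $U$.

Let $\mathcal W$ be the set of patterns whose ones form at most $d$ intervals. It has at most $(m+1)^{2d}$ elements.

**Lemma 3** *There is a set $\mathcal P$ of at most $(m+1)^{2d}$ permutation matrices such that, for every $y$ and every profile $\beta$ with at most $d$ levels,*

$$\|y\|_{[\beta]}\le4^d\sum_{\pi\in\mathcal P}\sum_{\kappa\in\mathcal W}2^{-\kappa\cdot(1-\beta)}\|\pi y\|_{[\kappa]}.$$

PROOF. See Appendix A.3. ∎

Write $\kappa\preceq\lambda$ if $\sum_{t\le j}\kappa_t\le\sum_{t\le j}\lambda_t$ for all $j$.

**Lemma 4** *Let $\kappa\preceq\lambda$ be patterns, and let $0<\varepsilon\le1$. There are a permutation matrix $\sigma$ and a subspace $G$ of codimension at most $\varepsilon N$ such that*

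$$\|y\|_{[\kappa]}\le3\sqrt{m/\varepsilon}\ 2^{-(|\lambda|-|\kappa|)/2}\,\|\sigma y\|_{[\lambda]}\quad\text{for all }y\in G.$$

PROOF. Suppose first that $|\kappa|=|\lambda|$. The $i$-th one of $\lambda$ is then not to the right of the $i$-th one of $\kappa$. So $\lambda$ is obtained from $\kappa$ by successive replacements of $01$ by $10$. Since $\max_i\sum_ja_{ij}\le\sum_j\max_ia_{ij}$, such a replacement does not decrease the norm, provided that the two digits are exchanged too. Hence there is a permutation $\sigma$ of the digits with

$$\|y\|_{[\kappa]}\le\|\sigma y\|_{[\lambda]}\quad\text{for all }y. \tag{8}$$

In general, let $s=|\lambda|-|\kappa|$. We use the classical fact that $\mathbb C^{2^s}$ has a subspace $G_0$, of codimension at most $k=\lfloor\varepsilon2^s\rfloor$, on which

$$\|z\|_\infty\le3\sqrt{m/\varepsilon}\ 2^{-s/2}\|z\|_1. \tag{9}$$

This is trivial if $k=0$ or $s=0$. Otherwise, Hoeffding's inequality and a union bound give a $k\times2^s$ matrix with entries $\pm k^{-1/2}$ whose distinct columns have inner products of modulus at most $\mu=(4s\ln2/k)^{1/2}$. Every $z$ in its kernel satisfies $|z_i|\le\mu\|z\|_1$. Since $k\ge\varepsilon2^{s-1}$, this proves (9).

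Let $\kappa'$ be obtained from $\kappa$ by moving its last $s$ zeros to the end. Let $\kappa''$ be obtained from $\kappa'$ by turning these $s$ zeros into ones. Then $\kappa\preceq\kappa'$, $|\kappa'|=|\kappa|$ and $|\kappa''|=|\lambda|$. The zeros of $\kappa''$ are the first $m-|\lambda|$ zeros of $\kappa$. Every prefix of $\kappa''$ therefore has at least as many zeros as the same prefix of $\lambda$, which means that $\kappa''\preceq\lambda$.

Let $\sigma'$ and $\sigma''$ be given by (8) for the pairs $(\kappa,\kappa')$ and $(\kappa'',\lambda)$. Let $G$ consist of the $y$ such that each of the $N/2^s$ consecutive blocks of $\sigma'y$ lies in $G_0$. On $G$,

$$\|y\|_{[\kappa]}\le\|\sigma'y\|_{[\kappa']}\le3\sqrt{m/\varepsilon}\ 2^{-s/2}\|\sigma'y\|_{[\kappa'']}\le3\sqrt{m/\varepsilon}\ 2^{-s/2}\|\sigma''\sigma'y\|_{[\lambda]}.$$

We take $\sigma=\sigma''\sigma'$. ∎

**Lemma 5** *Let $\alpha$ have at most $d$ levels. For every pattern $\kappa$ there is $\lambda\in\mathcal W$ such that $\kappa\preceq\lambda$ and*

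$$\kappa\cdot(\beta-\tfrac12)-\lambda\cdot(\alpha-\tfrac12)\le m\,\Theta(\alpha,\beta).$$

PROOF. See Appendix A.4. ∎

PROOF OF THEOREM 2 (ii). Let $\varepsilon=\frac12N^{-\delta}(m+1)^{-6d}$. Then $\varepsilon=N^{-\delta'}$ with $\delta\le\delta'\le(12d+2)\delta$.

Consider a triple $(\pi,\kappa,\lambda)\in\mathcal P\times\mathcal W\times\mathcal W$ with $\kappa\preceq\lambda$, and let $\sigma$ and $G$ be given by Lemma 4. By Proposition 1, $\sigma\pi U$ has depth at most $(c+2)m$. Theorem 1, applied with $\delta'$, gives $\sigma\pi U=T+R$. We impose on $h$ the conditions

$$\pi Uh\in G,\qquad Rh=0.$$

These amount to at most $2\varepsilon N$ linear equations. All the triples together give at most $N^{1-\delta}$ equations, which we take as the rows of $A$. This design does not depend on $\alpha$ or $\beta$.

Let $Ah=0$. Fix $\pi$ and $\kappa$, and choose $\lambda$ by Lemma 5. By (3) and Theorem 1,

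$$\|\sigma\pi Uh\|_{[\lambda]}\le2^{\lambda\cdot(1-\alpha)}\|Th\|_{[\alpha]}\le2^{\lambda\cdot(1-\alpha)}N^{C'\delta^{1/4}}\|h\|_{[\alpha]},$$

where $C'$ depends only on $c$ and $d$. We insert this in Lemma 4, and the result in Lemma 3. In the term indexed by $(\pi,\kappa)$, the total exponent of 2 is

$$-\kappa\cdot(1-\beta)-\tfrac12(|\lambda|-|\kappa|)+\lambda\cdot(1-\alpha)=\kappa\cdot(\beta-\tfrac12)-\lambda\cdot(\alpha-\tfrac12)\le m\Theta.$$

Therefore

$$\rho(A)\le3\cdot4^d(m+1)^{4d}\sqrt{m/\varepsilon}\ N^{\Theta+C'\delta^{1/4}}.$$

Since $N^\delta\ge m\ge2$, the prefactor is $N^{O(d\delta)}$. As $\delta\le\delta^{1/4}$, the proof is complete. ∎

### 4.3. *Nonconvex models and noisy measurements*

Exponents smaller than one are also used in [14]. They correspond to entries $\alpha_t>1$, for which Definition 1, inequality (3) and log-convexity remain valid.

**Corollary 2** *Theorem 2 holds for model profiles $\alpha\in[0,a]^m$, for any fixed $a\ge1$, with $C$ depending also on $a$.*

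PROOF. The proof of (i) is unchanged. The error of (1) is at most $2^a\rho(A)$, because $\|\cdot\|_{[\alpha]}^{1/a}$ is subadditive.

For (ii), we halve $\varepsilon$ and impose the conditions of Section 4.2 for both $U$ and $Id$. Set

$$\alpha'=\min(\alpha,1),\qquad s=\sum_t(\alpha_t-\alpha'_t),\qquad\theta=\frac1{2a},\qquad\alpha''=\frac{\alpha'-\theta\alpha}{1-\theta}.$$

Wherever $\alpha'$ and $\alpha''$ differ, both lie in $[1/2,1]$. Thus $m\Theta(\alpha',\alpha'')=-\theta s/(1-\theta)$. For $h\in\ker A$, log-convexity and the estimate for $Id$ give

$$\|h\|_{[\alpha']}\le\|h\|_{[\alpha]}^\theta\Big(N^{C\delta^{1/4}}2^{-\theta s/(1-\theta)}\|h\|_{[\alpha']}\Big)^{1-\theta}.$$

Hence $\|h\|_{[\alpha']}\le N^{2aC\delta^{1/4}}2^{-s}\|h\|_{[\alpha]}$. We conclude with the estimate for $(\alpha',\beta)$ and $U$, since $m\Theta(\alpha,\beta)=m\Theta(\alpha',\beta)-s$. ∎

**Corollary 3** *In Theorem 2 (ii), orthonormalize the rows of $A$. Let $\|y-Ax\|_2\le\eta$, and let $\hat x$ minimize $\|x'\|_{[\alpha]}$ subject to $\|y-Ax'\|_2\le\eta$. With $\gamma_\alpha=2^{\sum_t(\alpha_t-1/2)^+}$, we have*

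$$\|U(x-\hat x)\|_{[\beta]}\le4N^{\Theta+C\delta^{1/4}}\big(\|x\|_{[\alpha]}+\gamma_\alpha\eta\big).$$

PROOF. Let $h=x-\hat x$ and $g=A^*Ah$. Then $h-g\in\ker A$ and $\|g\|_2\le2\eta$. By (3),

$$\|Uh\|_{[\beta]}\le\rho(A)\big(2\|x\|_{[\alpha]}+2\gamma_\alpha\eta\big)+2\gamma_\beta\eta.$$

The choice $\nu=1/2$ in (5) shows that $\gamma_\beta\le N^\Theta\gamma_\alpha$. ∎

## 5. Two illustrations

In the two estimation problems below $\alpha=\beta$, so $\Theta=0$. The optimal error is then $N^{o(1)}$ as soon as $n\ge N^{1-o(1)}$.

For comparison, let $A$ have $n\le N/2$ rows of independent standard complex Gaussian entries. Let $h$ be the orthogonal projection of a fixed unit vector $x$ onto $\ker A$. This kernel is uniformly distributed, so $\langle h,x\rangle$ concentrates around $1-n/N$. The component of $h$ orthogonal to $x$ has norm at most one and a uniformly distributed direction in $x^\perp$. By concentration on the sphere, with probability tending to one,

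$$\langle h,x\rangle\ge\tfrac14,\qquad|h_i|\le|x_i|+C\sqrt{m/N}\quad\text{for all }i. \tag{10}$$

### 5.1. *Interchange of time and frequency*

Let $m$ be even, and let $U$ transpose a $\sqrt N\times\sqrt N$ time-frequency array. Take $\ell_{2,\infty}$ for both norms. The model bounds the energy of each time frame, and we ask for an accurate estimate in each frequency channel.

Without measurements the error is $N^{1/4}$. Apply (10) to the vector $x$ equal to $N^{-1/4}$ on one channel and to zero elsewhere. Each frame of $h$ has norm $O(\sqrt m\,N^{-1/4})$, while that channel has norm at least $1/4$. A Gaussian design therefore has error $N^{1/4-o(1)}$, whatever the estimator.

This example also shows that the range of $n$ in Theorem 2 cannot be enlarged. Indeed $E_n\le1$ for all $n$ when $U=Id$, whereas the transposition satisfies the following bound.

**Proposition 2** *In this example, $E_n\ge\sqrt{N/(6n)}$ for $\sqrt N\le n\le N/2$.*

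PROOF. Let $s=\sqrt N$, and choose $j=\lceil2n/s\rceil\le\min(s,3n/s)$ channels. Let $h$ be an extreme point of the set of vectors of $\ker A$ which are supported on these channels and satisfy $\|h\|_\infty\le1$. At most $n$ of these $js$ entries have modulus less than one, since otherwise they would support a nonzero vector of $\ker A$. Some channel of $h$ thus has norm at least $\sqrt{s/2}$, while every frame has norm at most $\sqrt j$. ∎

### 5.2. *Incoherent bases*

Take $\ell_\infty$ for both norms, and let $U$ be a fast transform with coherence $\mu=\max_{i,j}|U_{ij}|$. Applying (10) to a column of $U^*$ shows that a Gaussian design has error at least a constant times $1/(\mu\sqrt m)$. For the DFT this is $N^{1/2-o(1)}$, close to the error $N^{1/2}$ obtained without measurements. With the design of Theorem 2, $o(N)$ measurements determine all the Fourier coefficients of every signal bounded by one, up to an error $N^{o(1)}$.

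The dual form concerns the approximation of characters. By the Hahn–Banach theorem, $\rho(A)$ is the largest distance, in the norm $\|\cdot\|_{[1-\alpha]}$, from a vector $U^*w$ with $\|w\|_{[1-\beta]}\le1$ to the range of $A^*$. Take the DFT, $\beta=0$ and $\alpha=1-1/p$ with $1\le p\le2$. Then $\Theta=0$ again. After normalization we obtain the following statement, which complements the range $p<1$ treated in [17].

**Corollary 4** *Let $1\le p\le2$ and $N^{1-o(1)}\le n\le N/2$. The Kolmogorov $n$-width of the set of characters of $\mathbb Z/N\mathbb Z$, in $L_p$ of the uniform probability measure, is $N^{1/2-1/p+o(1)}$.*

## 6. Conclusion and outlooks

When the undersampling ratio $N/n$ is subpolynomial, the best rate for mixed norm regression is governed by the exponents and the group sizes, through formula (5). The composition of the groups has no influence on it, and neither has a fast change of basis. Generic designs do not share this property, as Table 1 shows.

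| Model and error norm | $U$ | No measurement | Gaussian design | Optimal design |
|---|---|---|---|---|
| $\ell_{2,\infty}$ | Transposition | $N^{1/4}$ | $N^{1/4-o(1)}$ | $N^{o(1)}$ |
| $\ell_\infty$ | DFT | $N^{1/2}$ | $N^{1/2-o(1)}$ | $N^{o(1)}$ |

Table 1. Worst-case errors for $N^{1-o(1)}\le n\le N/2$.

Our results are asymptotic. For $n$ proportional to $N$, the error term in the exponent is $O\big((\log\log N/\log N)^{1/4}\big)$, and we claim no practical gain at audio signal lengths.

Three questions remain open. The first is the true size of the subpolynomial factor. The second is the exact exponent for $n=N^{1-\delta}$ with $\delta$ fixed. In the example of Section 5.1 it lies between $\delta/2$ and $C\delta^{1/4}$, for $\delta\le1/2$. The third is the rate for signals which are sums of several layers, each bounded in its own basis.

## Appendix A. Proofs

### A.1. *Proof of Proposition 1*

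By the theorem of Beneš [4], every permutation of $\{0,1\}^m$ is a product of $2m-1$ permutations, each acting on a single digit. The radix-2 FFT [6] writes the DFT as $m$ stages, each acting on one digit, and one permutation.

The MDCT with hop size $M$ consists of plane rotations on disjoint pairs of samples, followed by an orthonormal DCT-IV on each block of length $M$ [15, Chapter 8]. The DCT-IV $X$ of a real block $x$ satisfies, for $0\le k<M/2$ (see [8]),

$$X_{2k}-\mathrm iX_{M-1-2k}=\sqrt{\tfrac2M}\sum_{j=0}^{M/2-1}(x_{2j}+\mathrm ix_{M-1-2j})\,e^{-\mathrm i\pi(2j+1/2)(2k+1/2)/M}.$$

This is a DFT of size $M/2$ between two diagonal unitary matrices. Use one digit to distinguish real and imaginary parts. Each diagonal matrix and each FFT step then becomes a real orthogonal matrix acting on at most two digits. Altogether, the MDCT is a product of at most four permutations and $m+2$ further stages. Its depth is at most $9m+2\le11m$.

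### A.2. *Proof of Lemma 2*

Consider a node at depth $t$ whose leaves have total weight $\Omega$. Given that it is kept, the expected weight of $\mathcal S$ below it is $\Omega\,w_t2^{t-m}$. We check that this is at most $w_j$. If $t\ge j$, then $\Omega\le2^{m-t}$ and $w_t\le w_j$. If $t<j$, then $\Omega\le2^{m-j}$ and $w_t2^t\le w_j2^j$.

Let $Z=\sum_{i\in\mathcal S}\omega_i$. The case of the root gives $\mathbb EZ\le w_j$. Now condition on the event that $i_1,\dots,i_k\in\mathcal S$. This event involves only the choices made at the ancestors of these leaves. The other leaves lie in at most $km$ subtrees hanging from the $k$ paths, and the choices inside these subtrees are independent of the event. Therefore

$$\mathbb E[Z\mid i_1,\dots,i_k\in\mathcal S]\le k+kmw_j\le k(m+1)w_j.$$

Multiply by $\omega_{i_1}\cdots\omega_{i_k}\,\mathbb P(i_1,\dots,i_k\in\mathcal S)$ and sum over $i_1,\dots,i_k$. This gives $\mathbb EZ^{k+1}\le k(m+1)w_j\,\mathbb EZ^k$, and the lemma follows by induction.

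### A.3. *Proof of Lemma 3*

We use the standard device of hashing the large coefficients into separate buckets (see for example [5]). Consider first a single level of $r$ digits. We claim that there are permutations $\pi_0,\dots,\pi_r$ of $\{0,1\}^r$ with the following property. For every $0\le a\le r$ and every set $F$ of $k=2^a$ words, some $\pi_e(F)$ has at least $k/4$ distinct prefixes of length $a$.

This is automatic for $k\le4$. For $k\ge8$, a uniform random permutation fails on $F$ with probability at most $\binom k{k/4}4^{-k}\le2^{-k}$. With $r+1$ independent permutations, the total probability of failure is at most $\sum_{k\ge8}2^{rk}2^{-(r+1)k}<1$. This proves the claim.

Let $y_1^*\ge y_2^*\ge\dots$ be the moduli of the entries of $y\in\mathbb C^{2^r}$. Let $\kappa^a$ consist of $a$ ones followed by $r-a$ zeros. Applying the claim to the $2^a$ largest entries gives

$$y^*_{2^a}\le4\cdot2^{-a}\sum_e\|\pi_ey\|_{[\kappa^a]}.$$

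Splitting the entries according to their rank in dyadic ranges, we obtain for every number $\beta\in[0,1]$

$$\|y\|_{1/\beta}\le\sum_{a=0}^r2^{a\beta}y^*_{2^a}\le4\sum_{a,e}2^{-a(1-\beta)}\|\pi_ey\|_{[\kappa^a]}.$$

For a profile with at most $d$ levels, we apply this inequality level by level, starting from the innermost one. At each step we use the monotonicity and the triangle inequality of the outer norms. The resulting patterns are concatenations of at most $d$ patterns $\kappa^a$, so they belong to $\mathcal W$. The resulting permutations are products of one $\pi_e$ per level, and there are at most $(m+1)^d$ of them. Let $\mathcal P$ collect them over the at most $(m+1)^d$ divisions of the digits into at most $d$ intervals.

### A.4. *Proof of Lemma 5*

Maximize $\lambda\cdot(\alpha-\frac12)$ over the $\lambda\in[0,1]^m$ such that $\kappa\preceq\lambda$. The constraints involve sums over intervals, so their matrix is totally unimodular [20, Chapter 19]. Hence some maximizer is a pattern. Within each level of $\alpha$, move its ones to the beginning of the level. This preserves the constraints and the objective, so we may assume that $\lambda\in\mathcal W$.

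Let $\xi_j\ge0$ be optimal Lagrange multipliers for the constraints $\sum_{t\le j}(\lambda_t-\kappa_t)\ge0$. Set $\nu_t=\frac12-\sum_{j\ge t}\xi_j$, so that $\nu_1\le\dots\le\nu_m\le\frac12$. Linear programming duality gives

$$\lambda\cdot(\alpha-\tfrac12)=\sum_t(\alpha_t-\nu_t)^+-\kappa\cdot(\tfrac12-\nu).$$

Consequently,

$$\kappa\cdot(\beta-\tfrac12)-\lambda\cdot(\alpha-\tfrac12)=\kappa\cdot(\beta-\nu)-\sum_t(\alpha_t-\nu_t)^+\le\sum_t\big[(\beta_t-\nu_t)^+-(\alpha_t-\nu_t)^+\big].$$

Replacing a negative $\nu_t$ by $0$ does not change the corresponding term of the last sum. This sum is therefore at most $m\Theta(\alpha,\beta)$.

## References

[1] J. Alman, Kronecker products, low-depth circuits, and matrix rigidity, in: ACM Symposium on Theory of Computing, 2021.

[2] J. Alman, R. Williams, Probabilistic rank and matrix rigidity, in: ACM Symposium on Theory of Computing, 2017.

[3] A. Benedek, R. Panzone, The spaces $L^P$, with mixed norm, Duke Mathematical Journal 28 (1961) 301–324.

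[4] V. E. Beneš, Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press, 1965.

[5] M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, Theoretical Computer Science 312 (2004) 3–15.

[6] J. W. Cooley, J. W. Tukey, An algorithm for the machine calculation of complex Fourier series, Mathematics of Computation 19 (1965) 297–301.

[7] S. Dirksen, T. Ullrich, Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness, Journal of Complexity 48 (2018) 69–102.

[8] P. Duhamel, Y. Mahieux, J. P. Petit, A fast algorithm for the implementation of filter banks based on time domain aliasing cancellation, in: IEEE International Conference on Acoustics, Speech, and Signal Processing, 1991.

[9] Z. Dvir, A. Liu, Fourier and circulant matrices are not rigid, Theory of Computing 16 (20) (2020) 1–48.

[10] E. M. Galeev, Kolmogorov widths of classes of periodic functions of one and several variables, Math. USSR-Izv. 36 (2) (1991) 435–448.

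[11] E. D. Gluskin, Norms of random matrices and diameters of finite-dimensional sets, Mat. Sbornik 120 (1983) 180–189.

[12] B. S. Kashin, The widths of certain finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977) 334–351.

[13] B. Kivva, Improved upper bounds for the rigidity of Kronecker products, in: Mathematical Foundations of Computer Science, 2021.

[14] M. Kowalski, Sparse regression using mixed norms, Applied and Computational Harmonic Analysis 27 (3) (2009) 303–324.

[15] S. Mallat, A Wavelet Tour of Signal Processing, Academic Press, 1998.

[16] Yu. Malykhin, Matrix and tensor rigidity and $L_p$-approximation, Journal of Complexity 72 (2022) 101651.

[17] Yu. Malykhin, Widths and rigidity, Sbornik: Mathematics 215 (4) (2024) 543–571.

[18] Yu. Malykhin, K. Ryutin, Kolmogorov widths of balls in mixed norms: the case of rigidity, arXiv:2502.20152 (2025).

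[19] K. Mittal, R. Raz, Block rigidity: strong multiplayer parallel repetition implies super-linear lower bounds for Turing machines, in: Innovations in Theoretical Computer Science, 2021.

[20] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[21] L. G. Valiant, Graph-theoretic arguments in low-level complexity, in: Mathematical Foundations of Computer Science, 1977.

[22] A. A. Vasil'eva, Kolmogorov and linear widths of the weighted Besov classes with singularity at the origin, Journal of Approximation Theory 167 (2013) 1–41.

[23] A. A. Vasil'eva, Kolmogorov widths of anisotropic Sobolev classes, arXiv:2406.02995 (2024).
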